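\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\SigmaP}[1]{\Sigma_{#1}^{P}}
\newcommand{\PiP}[1]{\Pi_{#1}^{P}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\coNEXP}{\mathrm{coNEXP}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}
\sloppy
\title{Limits of QBF Axiomatisations of Signed Systems:
A Trichotomy for Irredundantly Defined Connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of QBF Axiomatisations of Signed Systems}
\institute{}
\maketitle

\begin{abstract}
Signed systems reason from inconsistent premises by renaming literals and
restoring their meaning by default. Besnard, Schaub, Tompits, and Woltran
translated the resulting consequence relations into quantified Boolean formulas
(QBFs), placing them at the second level of the polynomial hierarchy. Twelve of
these relations treat each occurrence of an atom separately. We determine how
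far such translations extend when the premises use connectives that abbreviate
formulas. For every finite set of irredundant definitions, one of three cases
holds. In the first, all twelve relations are complete for the second level. In
the second, which includes the usual biconditional, two prudent relations become
$\SigmaP{3}$-complete. In the third, which includes the usual definition of
ternary majority, all twelve are $\NEXP$- or $\coNEXP$-complete, so none has a
polynomial-time translation into QBFs unless $\PSPACE=\NEXP$. Finally, instances
with $k$ atoms and no defined connectives can be decided in time $2^{O(2^k)}$, up
to a polynomial factor, and the exponential time hypothesis rules out
$2^{o(2^k)}$.
\end{abstract}

\section{Introduction}

A contradiction often involves only a few occurrences of an atom, and it is
desirable to keep the information carried by the others. The \emph{signed
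systems} of Besnard and Schaub~\cite{BS98} include two systems designed for this
purpose. One, called $T_1$, restores pairs of complementary occurrences. The
other, $T_2$, restores single occurrences. Each has a credulous, a skeptical, and
a prudent consequence relation, with or without a ranking of the atoms. Besnard,
Schaub, Tompits, and Woltran~\cite{BSTW02} gave polynomial-time translations of
these twelve relations into quantified Boolean formulas (QBFs) and deduced
membership in $\SigmaP{2}$ or $\PiP{2}$ (see also~\cite{BSTW05}).

These translations require every occurrence to have a polarity. The language
of~\cite{BSTW02} contains the biconditional, but its definition of polarity has
no case for it. The standard remedy, adopted for instance in~\cite{Salhi25}, is
to treat the biconditional as an abbreviation. Nested abbreviations produce
exponentially many occurrences, and hence exponentially large translations. In
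classical logic this growth is avoided by naming subformulas~\cite{PG86}. Here,
however, different copies of a subformula can be weakened in different ways. We
ask whether some other translation avoids the growth.

We answer this for every finite set of \emph{irredundant} definitions, those in
which no occurrence of a parameter can be replaced by a truth constant without
changing the truth function. First, polynomial translations exist if all
definitions satisfy a simple condition, which we call \emph{thinness}. The
biconditional satisfies it. Second, as soon as a thin definition repeats a
parameter, prudent consequence in $T_1$ is $\SigmaP{3}$-hard. So the $\PiP{2}$
bound of~\cite{BSTW02} does not extend to premises with abbreviated
biconditionals unless the polynomial hierarchy collapses. Third, a single
definition that is not thin makes all twelve relations complete for $\NEXP$ or
$\coNEXP$. Finally, we obtain a limit that applies without any abbreviations:
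under the exponential time hypothesis, the optimal running time is doubly
exponential in the number of atoms.

Section~\ref{sec:found} introduces repairs and defined connectives.
Section~\ref{sec:signed} recalls the two systems and describes their extensions
in terms of repairs. Section~\ref{sec:red} contains the lower bounds, which are
our main contribution. Section~\ref{sec:compl} supplies matching upper bounds,
states the classification, and compares it with earlier work.
Section~\ref{sec:disc} concludes.

\section{Foundations}\label{sec:found}

\subsection{Preliminary Notation}

A \emph{plain} formula is built from atoms using $\neg$, $\wedge$, $\vee$, and
$\to$. A finite nonempty set of formulas stands for its conjunction. We view a
plain formula $F$ as the tree of its negation normal form, whose inner nodes are
conjunctions or disjunctions and whose \emph{leaves} are labelled by literals.
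An \emph{$\ell$-leaf} is one labelled by the literal $\ell$. The \emph{path} of
a leaf consists of the leaf and its ancestors. Two leaves \emph{meet} at their
lowest common ancestor. A path is \emph{false} under an interpretation if all
its nodes are.

For a set $S$ of leaves, $F_S$ results from $F$ by replacing these leaves with
$\top$. Thus $S\subseteq S'$ implies $F_S\models F_{S'}$. Given an
interpretation $M$, an \emph{$M$-repair} of $F$ is an inclusion-minimal set $S$
with $M\models F_S$. At least one always exists.

\begin{lemma}\label{lem:repair}
Let $F$ be a plain formula and $M$ an interpretation.
\begin{enumerate}
\item If $M\models F$, the only $M$-repair is $\emptyset$. The $M$-repair of a
false leaf $o$ is $\{o\}$. Those of a conjunction are the unions of one
$M$-repair of each child. Those of a false disjunction are the $M$-repairs of its
children.
\item A set of leaves is contained in an $M$-repair iff all their paths are false
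under $M$ and any two of them meet at a conjunction.
\item If $S$ and $S'$ are subsets of one $M$-repair, then $F_S\wedge F_{S'}$ is
equivalent to $F_{S\cap S'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 holds because different children have disjoint sets of leaves. The other
items follow from it by induction on $F$. For Item~3 at a disjunction, at most
one child contains leaves of the repair, so the claim follows by distributivity.
\qed
\end{proof}

\subsection{Defined Connectives}

A \emph{definition} is a plain formula $d$, whose atoms we call
\emph{parameters}. It introduces a connective with one argument per parameter.
For a fixed finite set $B$ of definitions, a \emph{$B$-formula} may use these
connectives as well as the plain ones. It denotes the plain formula obtained by
expanding all definitions, and its leaves are those of the expansion. Its
\emph{length} is measured before expansion. One written occurrence of an atom
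may therefore have exponentially many \emph{copies} among the leaves.

\begin{definition}
A definition $d$ is
\begin{itemize}
\item \emph{irredundant} if replacing any one leaf by $\top$, or by $\bot$,
changes its truth function;
\item \emph{read-once} if no parameter occurs twice;
\item \emph{thin} if, for every interpretation $v$, no $v$-repair of $d$ or of
$\neg d$ contains two leaves of the same parameter, and \emph{thick} otherwise.
\end{itemize}
\end{definition}

Every definition of a non-constant function with the fewest possible leaves is
irredundant. Irredundancy says that each leaf $o$ of $d$ or of $\neg d$ is
\emph{sensitised} by some $v$, meaning that $\{o\}$ is a $v$-repair of that
tree. Both terms are borrowed from the testing of circuits for stuck-at faults.

Read-once definitions are thin. So are the biconditional
$(a\to b)\wedge(b\to a)$ and the conditional $(a\to b)\wedge(\neg a\to c)$,
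because complementary leaves are never both false. The majority
$(a\wedge b)\vee(a\wedge c)\vee(b\wedge c)$ is thick: if all parameters are true,
its negation has a repair containing both $\neg a$-leaves. These three
definitions are irredundant.

\subsection{Quantified Boolean Formulas}

Reductions are polynomial-time many-one reductions. Truth of closed prenex QBFs
with $i$ alternating blocks is $\SigmaP{i}$-complete if the first block is
existential and $\PiP{i}$-complete otherwise~\cite{Wrathall76}. For unrestricted
QBFs, it is in $\PSPACE$.

A \emph{dependency QBF} has the form
\begin{equation}\label{eq:dqbf}
\forall X\,\exists u_1(X_1)\cdots\exists u_h(X_h)\,\psi ,
\end{equation}
where $h\ge1$, each $X_l\subseteq X$, and $\psi$ is plain. It is true iff there
are Boolean functions $f_l$ of $X_l$ such that $\psi$ holds in every
interpretation with $u_l=f_l(X_l)$ for all $l$. Deciding this is
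$\NEXP$-complete~\cite{PRA01} (see also~\cite{Lueck16}).

We use the exponential time hypothesis (ETH) through its consequence that
satisfiability of 3-CNFs with $m$ clauses cannot be decided in time
$2^{o(m)}$~\cite{IPZ01}.

\section{Signed Systems}\label{sec:signed}

\subsection{The Occurrence-Based Systems}

Let $W$ be a finite nonempty set of $B$-formulas. An atom of $W$ is \emph{mixed}
if both its literals label leaves of $W$, and \emph{pure} otherwise. Let $O$ be
the set of leaves of mixed atoms. In the signed theory, each $o\in O$, with
literal $\ell_o$, is replaced by a new atom $s_o$.

We identify the defaults for mixed atoms with sets of leaves, called
\emph{links}. In $T_1$, the links are the pairs consisting of a $p$-leaf and a
$\neg p$-leaf. In $T_2$, they are the singletons $\{o\}$ with $o\in O$. A link
$\delta$ has no prerequisite, and both its justification and its consequent are
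\[
c(\delta)=\bigwedge_{o\in\delta}(s_o\equiv\ell_o).
\]
We write $D$ for the set of links.

The literals of a pure atom $p$ are renamed to $p^+$ or $p^-$ and restored by a
default with consequent $(p\equiv p^+)\wedge(\neg p\equiv p^-)$. Such a default
never causes a conflict, since the occurring literal can be made true, and so it
is applied in every extension. Let $V$ be the signed theory together with these
consequents. Defaults whose signed atoms do not occur in the signed theory have
no effect on unsigned conclusions, and we omit them.

A \emph{ranking} assigns a positive integer to each atom, and thereby to its
leaves and links. Let $D_t$ be the set of links of rank $t$. Call $C\subseteq D$
\emph{consistent} if $V\cup c(C)$ is. Call $C$ \emph{generating} if it is
consistent and, for each $t$ and each $\delta\in D_t\setminus C$, the set
$\{\delta\}\cup\bigcup_{t'\le t}(C\cap D_{t'})$ is inconsistent. By
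\cite[Sect.~4.1]{BSTW02}, these are the sets of links applied in the hierarchic
extensions. A constant ranking gives the ordinary extensions.

\begin{definition}[cf.~\cite{BS98,BSTW02}]
For a formula $\varphi$ without signed atoms,
\begin{itemize}
\item $W\vdash_{ch}\varphi$ iff $V\cup c(C)\models\varphi$ for some generating
set $C$;
\item $W\vdash_{sh}\varphi$ iff $V\cup c(C)\models\varphi$ for every generating
set $C$;
\item $W\vdash_{ph}\varphi$ iff $V\cup c(C^*)\models\varphi$, where $C^*$ is the
intersection of all generating sets.
\end{itemize}
These relations are called credulous, skeptical, and prudent, respectively. For
a constant ranking, they are written $\vdash_c$, $\vdash_s$, and $\vdash_p$.
\end{definition}

For example, let $W=\{p,\neg p,\neg p\vee r\}$. In $T_1$, the only generating set
links $p$ with the last occurrence of $\neg p$, so $W\vdash_p r$. In $T_2$,
either of the first two premises may be given up, and $r$ follows only
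credulously.

An instance of the decision problem consists of $W$, a $B$-formula $\varphi$,
and, for the hierarchic relations, the ranking. Interpretations range over the
atoms of $W$ and $\varphi$. We prove lower bounds for constant rankings and
upper bounds for arbitrary ones, so each bound covers both variants.

\subsection{Formal Properties}

For $C\subseteq D$ and $R\subseteq O$, put
\[
W[C]=W_{O\setminus\bigcup C},\qquad
\beta(R)=\{\delta\in D\mid \delta\cap R\neq\emptyset\}.
\]
For $A,A'\subseteq D$, write $A\prec A'$ if the sets differ and
$A\cap D_t\subsetneq A'\cap D_t$ at the least rank $t$ at which they differ. This
strict partial order extends $\subsetneq$ and is reversed by complementation.

A \emph{witness} is a pair $(M,R)$ in which $R\subseteq O$ is an $M$-repair of
$W$. It is \emph{optimal} if no witness $(M',R')$ has $\beta(R')\prec\beta(R)$.
Let $U$ be the union of the sets $R$ over all optimal witnesses.

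\begin{lemma}\label{lem:sem}
The following hold in both systems.
\begin{enumerate}
\item $M$ extends to a model of $V\cup c(C)$ iff $M\models W[C]$, and this holds
iff some witness $(M,R)$ has $\beta(R)\cap C=\emptyset$.
\item The generating sets are the sets $D\setminus\beta(R)$ for optimal witnesses
$(M,R)$. Hence $C^*=D\setminus\beta(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signed atoms of linked leaves and of pure atoms take the values of their
literals. The others occur only positively and may be set to true. This proves
the first equivalence. For the second, $M\models W[C]$ iff
$O\setminus\bigcup C$ contains an $M$-repair.

The generating sets are the $\prec$-maximal consistent sets. Indeed, a link that
can be added at rank $t$ gives a $\prec$-larger consistent set once higher ranks
are discarded. Conversely, a $\prec$-larger consistent set supplies such a link
at the first rank where the two sets differ. By Item~1, the consistent sets are
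the subsets of the sets $D\setminus\beta(R)$ for witnesses $(M,R)$. Item~2
follows. \qed
\end{proof}

A set of leaves \emph{exhausts} a literal $\ell$ of a mixed atom if it contains
all $\ell$-leaves. In $T_1$, the links of an atom $p$ that lie in $\beta(R)$ all
lie in $\beta(R')$ iff
\begin{equation}\label{eq:incl}
\text{$R'$ exhausts $p$ or $\neg p$, or contains all $p$- and $\neg p$-leaves of $R$.}
\end{equation}
Sufficiency is clear. If (\ref{eq:incl}) fails, a leaf in $R\setminus R'$ and a
complementary leaf outside $R'$ form a link in $\beta(R)\setminus\beta(R')$.

A \emph{correction} is an inclusion-minimal set $R$ such that $W_R$ is
satisfiable.

\begin{lemma}\label{lem:pad}
Suppose that the ranking is constant, that all atoms of $W$ are mixed, and that
no witness exhausts a literal. Then, in both systems, the optimal witnesses are
the pairs $(M,R)$ where $R$ is a correction and $M\models W_R$. For each
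correction $R$, we have $W[D\setminus\beta(R)]=W_R$.
\end{lemma}

\begin{proof}
For witnesses, $\beta(R)\subseteq\beta(R')$ iff $R\subseteq R'$. This is trivial
in $T_2$ and follows from (\ref{eq:incl}) in $T_1$. The minimal sets occurring in
witnesses are exactly the corrections. Finally, a correction $R$ exhausts no
literal, so each leaf outside $R$ lies in a link disjoint from $R$. \qed
\end{proof}

To \emph{pad} an atom $p$ is to add the premise $p\vee\neg p$. Its two leaves
belong to no repair, so no witness exhausts $p$ or $\neg p$.

\begin{lemma}\label{lem:thin}
If all definitions in $B$ are thin, every repair of $W$ contains at most one copy
of each written occurrence of an atom.
\end{lemma}

\begin{proof}
The paths of two distinct copies part within one instance of a definition $d$ or
of its negation, and pass through two leaves of the same parameter. Suppose both
copies lie in an $M$-repair. Give the parameters the values $v$ that the
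arguments of this instance have under $M$. By Lemma~\ref{lem:repair}(2), applied
first to $W$ and then to the instance, the two parameter leaves lie in a
$v$-repair of $d$ or $\neg d$. This contradicts thinness. \qed
\end{proof}

\section{Reductions}\label{sec:red}

\subsection{A Common Module}

Let $F$ be a $B$-formula and $\theta$ a plain formula, both over a finite set $P$
of atoms. Let $M_0$ be an interpretation of $P$ that falsifies $\theta$. Call
$(F,M_0,\theta)$ \emph{separable} if $F_S\wedge\theta$ is unsatisfiable for some
$M_0$-repair $S$ of $F$.

\begin{lemma}\label{lem:sep}
Let $\mu$ be the conjunction of the literals over $P$ that are true in $M_0$, and
let $W$ be $\{F,\ \neg\mu,\ \mu\vee\theta\}$ with all atoms padded. In both
systems, the following are equivalent:
{\rm(a)}~$(F,M_0,\theta)$ is separable;
{\rm(b)}~$W\vdash_c\mu$;
{\rm(c)}~$W\not\vdash_s\neg\mu$;
{\rm(d)}~$W\not\vdash_p\neg\mu$.
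\end{lemma}

\begin{proof}
Lemma~\ref{lem:pad} applies. Let $S$ show (a), and let $R$ consist of $S$ and the
leaves of the premise $\neg\mu$. The only model of $W_R$ is $M_0$. Any correction
$R'\subseteq R$ therefore has $W_{R'}\models\mu$, which gives (b). Generating
sets are consistent and contain $C^*$, so (b) implies (c) and (c) implies (d).

Assume (d). If no leaf of the premise $\neg\mu$ were in $U$, each would lie in a
link disjoint from $U$, using a padding leaf in the case of $T_1$. Then $\neg\mu$
would be a conjunct of $W[C^*]$. So some correction $R$ contains a leaf of
$\neg\mu$. Take $M\models W_R$. Since $R$ is an $M$-repair, $M$ falsifies
$\neg\mu$, that is, $M=M_0$. The leaves of $R$ in $F$ thus form an $M_0$-repair
$S\subsetneq R$ of $F$. As $\theta\models\neg\mu$, any model of
$F_S\wedge\theta$ would satisfy $W_S$, contrary to the minimality of $R$. This
proves (a). \qed
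\end{proof}

\subsection{Main Construction}

We use a thick connective to build a short formula whose repairs store arbitrary
Boolean functions. Each application of the connective should send one address
bit to one of two copies of its argument. A repair might instead use other
leaves of the definition. The following extremal choice lets us exclude all
repairs that would affect the addressing.

Fix an irredundant thick definition. We may negate it or one of its parameters,
since this only adds negation signs to the formulas written below. We may thus
assume that it has the form $d(a,\bb)$ and that some $v_*$-repair of $d$ contains
at least two $a$-leaves. Then $a$ is false in $v_*$. In this subsection, $v$
ranges over interpretations of the parameters with $a$ false, identified with
their values on $\bb$.

Let $m\ge2$ be the largest number of $a$-leaves in a $v_*$-repair of $d$. A
\emph{plan} is a $v_*$-repair $\sigma$ with $m$ $a$-leaves, together with a
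numbering $o_0,\ldots,o_{m-1}$ of these leaves. Put
\[
K(\sigma)=\{(v,i)\mid v\not\models d_{\sigma\setminus\{o_i\}}\}.
\]
Choose a plan $\sigma$ for which $K=K(\sigma)$ is inclusion-maximal, and let
$v_0$ and $v_1$ sensitise its leaves $o_0$ and $o_1$. By minimality of repairs,
$(v_*,i)\in K$ for all $i$.

\begin{lemma}\label{lem:route}
Let $\tau$ be a plan with $a$-leaves $o'_0,\ldots,o'_{m-1}$ and $K(\tau)=K$. For
$e\in\{0,1\}$ and any set $A$ of these leaves, $v_e\models d_{\tau\setminus A}$
iff $o'_e\notin A$.
\end{lemma}

\begin{proof}
We have $v_e\models d_{\{o_e\}}$ and $v_e\not\models d$. Monotonicity gives
$(v_e,i)\notin K$ for $i\ne e$. Lemma~\ref{lem:repair}(3), applied to $\{o_e\}$
and $\sigma\setminus\{o_e\}$, gives $(v_e,e)\in K$.

Since $K(\tau)=K$, it follows that $v_e$ falsifies $d_{\tau\setminus\{o'_e\}}$,
and hence $d_{\tau\setminus A}$ whenever $o'_e\in A$. It also follows that $v_e$
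satisfies $d_{\tau\setminus\{o'_i\}}$ for each $i\ne e$, and there is at least
one such $i$. By Lemma~\ref{lem:repair}(3), all these $o'_i$ can be removed from
$\tau$ together. \qed
\end{proof}

Using distinct atoms $z$, $y_0$, $y_1$, $w_{j,i}$ and tuples of new atoms
$\bb_j$, define
\[
H_0=(z\wedge y_0)\vee(z\wedge y_1),\quad
G_j=H_{j-1}\wedge\bigvee_{i<m}(z\wedge w_{j,i}),\quad
H_j=d(G_j,\bb_j).
\]
Written with the defined connective, $H_n$ has $O(n+1)$ symbols. We need three
kinds of interpretations of the atoms of $H_n$. All of them make $z$ false.
\begin{itemize}
\item The \emph{reference} $N_n$ makes $y_0$, $y_1$, and all $w_{j,i}$ true, and
has $\bb_j=v_*$ for all $j$.
\item For $\xi\in\{0,1\}^n$ and $\eta\in\{0,1\}$, the \emph{lookup}
$L(\xi,\eta)$ makes $y_\eta$ true, $y_{1-\eta}$ false, and all $w_{j,i}$ true,
and has $\bb_j=v_{\xi_j}$ for all $j$.
\item There are no \emph{checks} for $H_0$. For $n\ge1$, each $(v,i)\in K$ gives
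a \emph{new check} for $H_n$. It extends $N_{n-1}$ by $\bb_n=v$, with $w_{n,i}$
false and the other $w_{n,i'}$ true. An \emph{inherited check} extends a check
for $H_{n-1}$ by $\bb_n\in\{v_0,v_1\}$, with all $w_{n,i}$ true.
\end{itemize}
An $N_n$-repair $S$ of $H_n$ is \emph{legal} if no check satisfies $(H_n)_S$. It
\emph{stores} $f:\{0,1\}^n\to\{0,1\}$ if, for all $\xi$ and $\eta$, we have
$L(\xi,\eta)\models(H_n)_S$ iff $\eta=f(\xi)$.

\begin{lemma}\label{lem:store}
Every legal repair of $H_n$ stores a function, and every function
$\{0,1\}^n\to\{0,1\}$ is stored by a legal repair.
\end{lemma}

\begin{proof}
For $n=0$, each of the two repairs consists of one $z$-leaf, and they store the
two constants.

Let $n\ge1$. Observe that $G_n$ is false whenever $z$ is. By
Lemma~\ref{lem:repair}(1), an $N_n$-repair $S$ is given by a $v_*$-repair $\tau$
of $d$ and, for each $a$-leaf $o$ of $\tau$, two independent choices: a
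\emph{colour} $i(o)<m$, selecting the disjunct of $G_n$ whose $z$-leaf lies in
$S$, and an $N_{n-1}$-repair $S_o$ of $H_{n-1}$. For any $M$ making $z$ false,
\begin{equation}\label{eq:eval}
\begin{split}
&M\models(H_n)_S\quad\text{iff}\quad M(\bb_n)\models d_{\tau\setminus A},\\
&\text{where } A=\{o\mid M\not\models w_{n,i(o)}\wedge(H_{n-1})_{S_o}\}.
\end{split}
\end{equation}

For the new check $(v,i)$, the set $A$ consists of the leaves of colour $i$.
Suppose that all new checks falsify $(H_n)_S$. As $v_*\models d_\tau$, the checks
$(v_*,i)$ force every colour to be used. By the choice of $m$, each is used
exactly once, so the colours make $\tau$ a plan. The new checks then say that
$K\subseteq K(\tau)$, and maximality gives $K(\tau)=K$. Conversely, if the
colours make $\tau$ a plan with $K(\tau)=K$, all new checks falsify $(H_n)_S$.

Assume that $\tau$ is such a plan, and let $S^e$ be the repair $S_o$ at the leaf
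of colour $e\in\{0,1\}$. Let $M$ make $z$ false and all $w_{n,i}$ true, with
$\bb_n=v_e$. By (\ref{eq:eval}) and Lemma~\ref{lem:route},
\[
M\models(H_n)_S\quad\text{iff}\quad M\models(H_{n-1})_{S^e}.
\]
Hence all inherited checks falsify $(H_n)_S$ iff $S^0$ and $S^1$ are legal.
Moreover, if these store $f_0$ and $f_1$, then $S$ stores
$(\xi,e)\mapsto f_e(\xi)$. Both claims follow by induction, taking $\tau=\sigma$
for the second. \qed
\end{proof}

\begin{theorem}\label{thm:thick}
If $B$ contains an irredundant thick definition, then in both systems $\vdash_c$
is $\NEXP$-hard, and $\vdash_s$ and $\vdash_p$ are $\coNEXP$-hard. For plain
formulas, $\vdash_c$ is $\SigmaP{2}$-hard, and $\vdash_s$ and $\vdash_p$ are
$\PiP{2}$-hard.
\end{theorem}

\begin{proof}
Given (\ref{eq:dqbf}), let $F=F_1\wedge\cdots\wedge F_h$, where $F_l$ is a copy
of $H_{|X_l|}$ on its own new atoms. Let $M_0$ be the reference on each $F_l$,
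with $X$ and all $u_l$ false. Let $\theta$ express that one of the following
holds:
\begin{enumerate}
\item the interpretation is a check on one $F_l$ and the reference on the others;
\item it falsifies $\psi$ and, on each $F_l$, is the lookup $L(\xi,\eta)$ given by
its own values $\xi$ on $X_l$ and $\eta$ on $u_l$.
\end{enumerate}
The recursive description of the checks gives a plain formula $\theta$ of
polynomial length. Each check falsifies some $w_{j,i}$, and each lookup falsifies
$y_0$ or $y_1$, so $M_0\not\models\theta$.

An $M_0$-repair $S$ of $F$ is a union of repairs $S_l$ of the $F_l$. The formula
$F_S$ has no model of the first kind iff all $S_l$ are legal. In that case they
store functions $f_l$, and $F_S$ has no model of the second kind iff $\psi$ holds
whenever $u_l=f_l(X_l)$ for all $l$. By Lemma~\ref{lem:store},
$(F,M_0,\theta)$ is separable iff (\ref{eq:dqbf}) is true. Now apply
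Lemma~\ref{lem:sep}.

If all $X_l$ are empty, then (\ref{eq:dqbf}) is an arbitrary
$\exists\forall$-QBF and the construction uses only $H_0$, which is plain. This
gives the second statement. \qed
\end{proof}

\subsection{Thin Definitions with Repeated Parameters}

Thin definitions have small repairs, but they may still produce exponentially
many leaves. In $T_1$, a leaf stays linked in $C^*$ only if \emph{some}
complementary leaf lies outside $U$. This provides an additional quantifier.

\begin{theorem}\label{thm:sigma3}
If $B$ contains an irredundant thin definition that is not read-once, then
$\vdash_p$ in $T_1$ is $\SigmaP{3}$-hard, even for the fixed query
$\neg q\vee r$.
\end{theorem}

\begin{proof}
Let $d$ be such a definition. Some parameter $a$ occurs in $d$ with both
polarities. Otherwise, each of $d$ and $\neg d$ has an interpretation falsifying
all its nodes. Two leaves of a repeated parameter meet at a conjunction in one of
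these trees, so $d$ would be thick. Write $d=d(a,\bb)$.

Let $\Phi=\exists X\forall Y\exists Z\,\psi$, with $\psi$ plain,
$X=\{x_1,\ldots,x_n\}$, and $n\ge1$. Take new atoms $q,r,g,x_0$ and new tuples
$\bb_1,\ldots,\bb_{n+1}$, and put
\[
E_0=q,\qquad E_j=d(E_{j-1},\bb_j),\qquad
\Lambda=\neg x_0\wedge\bigwedge_{j=1}^n\big(x_j\equiv d(x_{j-1},\bb_j)\big).
\]
We write $E_{n+1}$ using the defined connective and expand $\Lambda$ to a plain
formula with $O(n)$ symbols. Let $P$ consist of $x_0$ and the atoms of $X$, $Y$,
and all $\bb_j$. Let $W$ be
\[
\{p,\neg p\mid p\in P\}\ \cup\
\{\neg q,\ \ E_{n+1}\vee g,\ \ \neg g\vee\neg\Lambda\vee\psi,\ \ \neg q\vee r\},
\]
with every atom except $q$ padded.

All $q$-leaves of $W$ are copies of the occurrence $E_0$. For $1\le j\le n$, the
path of such a leaf passes through a copy of $E_j$ or of $\neg E_j$. Put
$\xi_j=0$ in the first case and $\xi_j=1$ in the second, and call $\xi$ the
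\emph{address} of the leaf. If the path is false under $M$, then $M(E_j)=\xi_j$.
Since $a$ has both polarities, every $\xi\in\{0,1\}^n$ is the address of a
$q$-leaf. Likewise, $E_0$ has at least $2^n$ copies labelled $\neg q$. By
Lemma~\ref{lem:thin}, no witness exhausts $q$ or $\neg q$, so
Lemma~\ref{lem:pad} applies. We claim that, for a $q$-leaf $o$ with address
$\xi$,
\begin{equation}\label{eq:claim}
o\in U\quad\text{iff}\quad\exists Y\forall Z\,\neg\psi(\xi,Y,Z).
\end{equation}

Suppose that $o$ belongs to a correction $R$, and let $M\models W_R$. The path of
$o$ is false, so $M(q)=0$ and $M(E_j)=\xi_j$. Obtain $M'$ from $M$ by making $g$
true and changing $Z$ arbitrarily. Then $M'$ satisfies every conjunct of
$W_{R\setminus\{o\}}$ except possibly the one arising from
$\neg g\vee\neg\Lambda\vee\psi$. By minimality of $R$, it falsifies that
conjunct, so $M'\models\Lambda\wedge\neg\psi$. Now $\Lambda$ gives
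$M(x_j)=M(E_j)=\xi_j$. Thus the values of $M$ on $Y$ establish the right-hand
side of (\ref{eq:claim}).

Conversely, fix values for $Y$ that establish the right-hand side. We extend them
to an interpretation $M$ with $q$, $g$, and $x_0$ false and $X=\xi$. At level
$j$, the path of $o$ passes through a parameter leaf of $d$ or $\neg d$. Give
$\bb_j$ the values of an interpretation that sensitises this leaf. Inductively,
the subtree substituted for the leaf is false, so $E_{j-1}$ has the value that
the sensitising interpretation gives to $a$. The path is therefore false at level
$j$ too. Hence it is false throughout $E_{n+1}$, and $M\models\Lambda$.

By Lemma~\ref{lem:repair}(2), some $M$-repair $S$ of $E_{n+1}$ contains $o$. Let
$R$ consist of $S$ and, for each $p\in P$, whichever of the premises $p,\neg p$
is false in $M$. Then $M\models W_R$. A model of $W_{R\setminus\{o\}}$ would
agree with $M$ on $P\cup\{q\}$. It would satisfy $\Lambda\wedge\neg\psi$ and so
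falsify $g$. It would also falsify $(E_{n+1})_{S\setminus\{o\}}$, which
contradicts the conjunct arising from $E_{n+1}\vee g$. Thus every correction
contained in $R$ contains $o$. This proves (\ref{eq:claim}).

No correction contains a leaf of the premise $\neg q\vee r$, since $r$ can be
made true. If $\Phi$ is true, (\ref{eq:claim}) gives a $q$-leaf outside $U$. Both
leaves of that premise then lie in links disjoint from $U$, and
$W[C^*]\models\neg q\vee r$. If $\Phi$ is false, then $U$ exhausts $q$, so $C^*$
contains no link of $q$. The satisfiable formula $W[C^*]$ then depends on neither
$q$ nor $r$, and does not entail $\neg q\vee r$. \qed
\end{proof}

\subsection{Theories with Few Atoms}

We write $k$ for the number of atoms in $W$ and $\varphi$, and $|I|$ for the
length of the instance.

\begin{theorem}\label{thm:eth}
Under ETH, none of the twelve relations can be decided in time
$2^{o(2^k)}|I|^{O(1)}$, even for plain formulas.
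\end{theorem}

\begin{proof}
Take a 3-CNF with variables $x_1,\ldots,x_n$ and clauses numbered $1,\ldots,m$,
where $n\le3m$. Let $J(i,e)$ be the set of clauses containing the literal made
true by $x_i=e$. Use an atom $z$ and $\lceil\log_2(m+1)\rceil$ further atoms, so
that $2^k\le4m$. Choose distinct interpretations $M_0,\ldots,M_m$ making $z$
false, and let $\mu_j$ be the conjunction of literals describing $M_j$. Put
\[
F=\bigwedge_{i=1}^n\ \bigvee_{e\in\{0,1\}}
\Big(z\wedge\bigwedge_{j\in J(i,e)}\neg\mu_j\Big),\qquad
\theta=\bigvee_{j=1}^m\mu_j ,
\]
omitting empty conjunctions. An $M_0$-repair $S$ of $F$ selects one $z$-leaf for
each $i$, and hence an assignment to the $x_i$. For $j\ge1$, we have
$M_j\not\models F_S$ iff this assignment satisfies clause $j$. So
$(F,M_0,\theta)$ is separable iff the 3-CNF is satisfiable.
Lemma~\ref{lem:sep} adds no atoms. An algorithm with the stated running time
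would therefore decide satisfiability in time $2^{o(m)}$. \qed
\end{proof}

\section{Complexity Issues}\label{sec:compl}

We now match these lower bounds. The upper bounds do not require irredundancy.

\begin{lemma}\label{lem:nexp}
For every finite $B$, in both systems, $\vdash_{ch}$ is in $\NEXP$, and
$\vdash_{sh}$ and $\vdash_{ph}$ are in $\coNEXP$.
\end{lemma}

\begin{proof}
The expansion of $W$ and the set $D$ have exponential size. There are only $2^k$
interpretations, so satisfiability of $W[C]$ and the entailment
$W[C]\models\varphi$ can be decided in deterministic exponential time. The same
then holds for the property of being generating. For credulous consequence, or
the failure of skeptical consequence, guess one generating set. For the failure
of prudent consequence, guess between $1$ and $|D|+1$ generating sets whose
intersection $C$ has $W[C]\not\models\varphi$. This suffices because each link
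outside $C^*$ is omitted by some generating set. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
Let all definitions in $B$ be thin. Then, in both systems, $\vdash_{ch}$ is in
$\SigmaP{2}$ and $\vdash_{sh}$ is in $\PiP{2}$. The relation $\vdash_{ph}$ is in
$\PiP{2}$ for $T_2$ and in $\SigmaP{3}$ for $T_1$. If all definitions are
read-once, it is in $\PiP{2}$ for $T_1$ as well.
\end{lemma}

\begin{proof}
A leaf is named by a written occurrence and, for each defined connective above
it, a leaf of the definition. By Lemma~\ref{lem:thin}, witnesses thus have
polynomial size. They can be recognised in polynomial time by evaluating $W_R$
and each $W_{R\setminus\{o\}}$ under $M$. Only the paths of $R$ have to be
constructed for this, because the values of all subtrees branching off them are
determined by the values of the written subformulas.

The number of leaves with a given literal can be computed bottom-up in binary.
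So we can test which atoms are mixed and whether a witness exhausts a literal.
Using (\ref{eq:incl}) for $T_1$, we can then test both
$\beta(R)\subseteq\beta(R')$ and $\beta(R)\prec\beta(R')$ in polynomial time.
Optimality is therefore in coNP, and ``$\delta\in\beta(U)$'' is in $\SigmaP{2}$.

Call a witness $(M,R)$ \emph{adverse} if $M\not\models\varphi$.
Lemma~\ref{lem:sem} yields:
\begin{itemize}
\item $W\vdash_{ch}\varphi$ iff there is an optimal witness $(M,R)$ such that no
adverse witness $(M',R')$ has $\beta(R')\subseteq\beta(R)$;
\item $W\not\vdash_{sh}\varphi$ iff some adverse witness is optimal;
\item $W\not\vdash_{ph}\varphi$ iff some adverse witness $(M,R)$ has
$\beta(R)\subseteq\beta(U)$.
\end{itemize}
The first two conditions are in $\SigmaP{2}$. So is the third whenever $\beta(R)$
can be listed in polynomial time, as is the case in $T_2$ and for read-once
definitions.

For $T_1$ in general, let $Q$ contain one leaf for each literal of a mixed atom.
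Let $\beta_Q(R)\subseteq\beta(R)$ consist of the polynomially many links
$\{o,o'\}$ with $o\in R$ and $o'\in Q$. Suppose that the members of $Q$ are
chosen outside $U$ whenever possible. Then
$\beta(R)\not\subseteq\beta(U)$ implies $\beta_Q(R)\not\subseteq\beta(U)$: given a
link $\{o,o'\}$ disjoint from $U$ with $o\in R$, replace $o'$ by the member of
$Q$ with the same literal. Consequently, $W\vdash_{ph}\varphi$ iff there is a $Q$
such that no adverse witness $(M,R)$ has $\beta_Q(R)\subseteq\beta(U)$. This
condition is in $\SigmaP{3}$. \qed
\end{proof}

Together with Theorems~\ref{thm:thick} and~\ref{thm:sigma3}, these lemmas give
the classification.

\begin{theorem}\label{thm:main}
For every finite set $B$ of irredundant definitions, the twelve relations on
$B$-formulas are complete for the classes in Table~\ref{tab}.
\end{theorem}

\begin{table}[t]
\caption{Completeness results for a finite set $B$ of irredundant definitions.}
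\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\vdash_c$, $\vdash_{ch}$ & $\vdash_s$, $\vdash_{sh}$
 & $\vdash_p$, $\vdash_{ph}$ & $\vdash_p$, $\vdash_{ph}$\\
Definitions in $B$ & $T_1,T_2$ & $T_1,T_2$ & $T_1$ & $T_2$\\
\hline
all read-once & $\SigmaP{2}$ & $\PiP{2}$ & $\PiP{2}$ & $\PiP{2}$\\
all thin, not all read-once & $\SigmaP{2}$ & $\PiP{2}$ & $\SigmaP{3}$ & $\PiP{2}$\\
at least one thick & $\NEXP$ & $\coNEXP$ & $\coNEXP$ & $\coNEXP$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}
Let $B$ be a finite set of irredundant definitions. If all are thin, each of the
twelve relations has a polynomial-time translation into prenex QBFs. Two
quantifier blocks suffice except for the $\SigmaP{3}$ entry, where three suffice
and are necessary unless the polynomial hierarchy collapses. If one definition is
thick, none of the relations has a polynomial-time translation into QBFs unless
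$\PSPACE=\NEXP$.
\end{corollary}

The last row of the table also holds for plain formulas presented as directed
acyclic graphs with shared subformulas. Indeed, a $B$-formula converts to such a
graph of linear size with the same tree, and the proof of Lemma~\ref{lem:nexp}
applies unchanged.

It remains to match Theorem~\ref{thm:eth}.

\begin{theorem}\label{thm:dp}
For plain formulas with $k$ atoms, each of the twelve relations can be decided in
time $2^{O(2^k)}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Represent a generating set $C$ by $R=O\setminus\bigcup C$. By
Lemma~\ref{lem:sem}, $C=D\setminus\beta(R)$. In $T_1$, there is a set $P$ of
mixed atoms such that $R$ exhausts exactly the literals over $P$. We try all
choices of $P$ and consider only sets $R\subseteq O$ with this property. In
$T_2$, we put $P=\emptyset$ and consider all $R\subseteq O$. In both cases,
$D\setminus\beta(R)$ links exactly the leaves of $O\setminus R$.

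Let $\lambda_o$ be $\bot$ if the atom of $o$ is in $P$, and $\ell_o$ otherwise.
Let $O_{>t}$ be the set of leaves in $O$ of rank greater than $t$. Then
$D\setminus\beta(R)$ is generating iff $W_R$ is satisfiable and, for each
$o\in R$, of rank $t$ say, the formula $W_{R\cup O_{>t}}[o/\lambda_o]$ is
unsatisfiable. Here $[o/\lambda_o]$ puts $\lambda_o$ at position $o$.

To see this, note that adding a link $\delta\in\beta(R)$ at its rank $t$ gives
$W_{(R\cup O_{>t})\setminus\delta}$. For an atom outside $P$, each such link
restores at least one leaf of $R$, and each of its leaves in $R$ can be restored
alone. For an atom in $P$, a link restores its only two occurrences, which are
complementary. Choosing the value of the atom then amounts to choosing which of
them becomes $\bot$.

We test the criterion bottom-up, taking the tree to be binary. For a subtree $F$,
a set $R\subseteq O$ of its leaves, and a rank $t$ of a mixed atom, let $R_t$ be
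the part of $R$ of rank $t$, and put
\[
f_t=F_{R\cup O_{>t}},\qquad
g_t=\bigvee_{o\in R_t}F_{R\cup O_{>t}}[o/\lambda_o].
\]
Let the bit $e_t$ indicate whether $R_t\neq\emptyset$. The \emph{signature} of
$R$ consists of the truth tables of $F_R$ and of all $f_t$ and $g_t$, the bits
$e_t$, and the set of literals labelling leaves of $F$ outside $R$. At a node
with connective $\circ\in\{\wedge,\vee\}$, the signatures at the two children
determine the signature at the node. In particular,
\[
f_t=f'_t\circ f''_t,\qquad
g_t=\big(e'_t\wedge(g'_t\circ f''_t)\big)\vee\big(e''_t\wedge(f'_t\circ g''_t)\big).
\]
The functions $f_t$ and $g_t$ involve only pure atoms and mixed atoms of rank at
most $t$. The number of these atoms increases strictly with $t$, so the table
lengths sum to $O(2^k)$. There are thus $2^{O(2^k)}$ signatures, and the
attainable ones can be computed at every node within the stated time.

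At the root, a signature tells us whether $R$ has the required relation to $P$
and meets the criterion. It also gives the truth table of $W[C]$. This decides
credulous and skeptical consequence. Repeating the computation with each leaf in
turn forced into $R$ determines the union of all these sets $R$, and hence $C^*$.
A final truth table decides whether $W[C^*]\models\varphi$. \qed
\end{proof}

For plain formulas, the second-level upper bounds and the completeness of
credulous and skeptical consequence are stated in~\cite{BSTW02}. That paper lists
only membership for prudent consequence in $T_1$ and $T_2$. The matching hardness
in our first row is closely related to the hardness of free
consequence~\cite{CLS98}. Further second-level results for signed and other
paraconsistent relations are given in~\cite{CM02}. Restoring consistency at
individual occurrences also underlies the approaches
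of~\cite{Besnard16,Salhi25}. We know of no earlier counterpart to the other two
rows, or to Theorems~\ref{thm:eth} and~\ref{thm:dp}. Indexing clauses by
logarithmically many variables, as in Theorem~\ref{thm:eth}, is an established
way to obtain doubly exponential lower bounds for QBFs (cf.~\cite{LM17,GL26}).

Classifications by connectives are known for default logic~\cite{BMTV12}, where
the answer depends on the truth functions available. Ours depends on their
definitions. For example, ``exactly one of $a,b,c$'' has the irredundant
definitions
\begin{gather*}
(a\wedge\neg b\wedge\neg c)\vee(\neg a\wedge b\wedge\neg c)\vee(\neg a\wedge\neg b\wedge c),\\
(a\vee b\vee c)\wedge(\neg a\vee\neg b)\wedge(\neg a\vee\neg c)\wedge(\neg b\vee\neg c).
\end{gather*}
The first is thin, since its terms are mutually exclusive and each is read-once.
The second is thick, as is seen by making all parameters true.

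\section{Discussion}\label{sec:disc}

For irredundant definitions, thinness marks the limit of polynomial-time QBF
translations of the occurrence-based signed systems, provided that
$\PSPACE\neq\NEXP$. Beyond this limit, dependency QBFs are a suitable target: by
Lemma~\ref{lem:nexp}, credulous consequence and the complements of the other
relations reduce to them.

For plain premises, the translations of~\cite{BSTW02} use variables for
individual occurrences and links. Theorem~\ref{thm:eth} limits how many of these
can be saved. A QBF can be evaluated in time exponential in its number of
variables, so under ETH no polynomial-time translation uses only
$o(2^k)+O(\log|I|)$ variables, whatever its quantifier prefix.

Neither obstacle arises for the basic system of~\cite{BS98}, which has one
default per atom. There, all copies of a subformula with the same polarity are
renamed alike. The signed theory therefore has a circuit of linear size for every
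fixed $B$, consistency tests remain in NP, and the second-level upper bounds
persist. Exhaustive search takes time $2^{O(k)}|I|^{O(1)}$.

We have not classified redundant definitions such as $a\wedge a$.
Lemmas~\ref{lem:nexp} and~\ref{lem:upper} do not assume irredundancy, but the
constructions for Theorems~\ref{thm:thick} and~\ref{thm:sigma3} need sensitising
interpretations to address individual copies. Whether redundant definitions give
rise to further complexity classes remains open.

\end{document}
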